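\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\title{Simulation from quasi-stationary distributions\\ without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle methods for quasi-stationary distributions (QSDs) are known to attain the Monte Carlo rate uniformly in time under conditions which make the conditioned process forget its starting point exponentially fast. In this paper it is shown that the regional resampling of Griffin, Jenkins, Roberts and Spencer needs no such forgetting. Suppose that jump rates are bounded and that survival probabilities are comparable within regions and across jumps. With $n$ particles in each of $L$ regions, the output then solves the QSD equation, with the correct eigenvalue, to within order $n^{-1/2}$ up to logarithms, at every time after $nL\log(nL)$. The bound involves neither a spectral gap nor the number of states, and the process may be reducible. A second sampler reaches the `high energy' QSDs, which answers a question of the same authors. For the infinite-mean QSDs of the linear birth-death process, its error with $N$ particles is $O(N^{-1/2}\log N)$ at all large times.

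\medskip\noindent\emph{Keywords:} Quasi-stationary distributions; limiting conditional distributions; regional resampling; Sequential Monte Carlo; time-uniform convergence

\noindent\emph{Mathematics Subject Classification:} Primary 60J27; Secondary 65C35
\end{abstract}

\section{Introduction}

A population or an epidemic that is bound to die out may first settle into an apparent equilibrium. Quasi-stationary distributions (QSDs) and limiting conditional distributions (LCDs) describe this equilibrium \cite{meleard}. They are rarely explicit, and are commonly approximated by running a fixed number of interacting particles for a long time. An error bound for such a method is useful only if it does not deteriorate as the run gets longer.

On a reducible state space, ordinary resampling eventually loses every particle from an upstream class. Griffin, Jenkins, Roberts and Spencer \cite{gjrs} proposed \emph{regional resampling} as a remedy: each of several regions keeps its own quota of weighted particles. They proved that the weights converge in law for a process with two transient states, and examined the accuracy of the method numerically. They also observed that their samplers cannot reach the `high energy' QSDs of an infinite state space, and left the design of such a sampler as an open problem.

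In this paper we prove a general time-uniform error bound for regional resampling (Theorem~\ref{thm:main}) and give a sampler for high energy QSDs (Theorem~\ref{thm:high} and Corollary~\ref{cor:high}). Theorem~\ref{thm:main} assumes nothing about how fast the conditioned process converges, or whether it converges at all. It therefore applies to reducible processes at criticality, and it gives a polynomial rate for the M/M/1 queue, where the error of the Fleming--Viot system is predicted to be logarithmic.

\subsection{Quasi-stationary and limiting conditional distributions}

Let $X$ be a non-explosive continuous-time Markov chain on $S\cup\{0\}$, where $S$ is countable and $0$ is absorbing. Write $q(x,y)$ for the jump rate from $x$ to $y\neq x$, and $q(x)$ for the total rate out of $x$, absorption included. Let $Q$ and $P_t$ be the generator and the transition function restricted to $S$. With $\tau$ the absorption time, set
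\[
h_t(x)=P_t1(x)=\PP_x[\tau>t].
\]
We write $\mu(f)=\sum_x\mu(x)f(x)$, $\|f\|=\sup|f|$ and $\|\mu\|_1=\sum_x|\mu(x)|$.

\begin{defn}
A probability distribution $\bu$ on $S$ is a \emph{QSD with parameter $a$} if $\bu P_t=e^{-at}\bu$ for all $t\ge0$. The set of these is denoted by $\cQ_a$. We call $\bu$ the \emph{$\nu$-LCD} if $\nu P_t/\nu(h_t)\to\bu$ as $t\to\infty$.
\end{defn}

The LCDs are exactly the QSDs \cite{meleard}. For an irreducible process, a QSD with the largest possible parameter is called \emph{minimal}. The others are the \emph{high energy} QSDs.

Time-uniform bounds at the Monte Carlo rate have been proved under uniform mixing \cite{delmoral}, under a spectral gap \cite{rousset}, and recently under Lyapunov conditions on non-compact spaces \cite{dgj}. See \cite{ccjs} for hard killing. In all of these the conditioned process is exponentially stable, and the proofs use this to erase old sampling errors. For birth-death processes with many QSDs, Villemonais \cite{villemonais} gives conditions under which the Fleming--Viot system selects the minimal one. Bena\"im, Berah and Germain \cite{bbg} study selection by reinforced processes on finite reducible spaces. Regional resampling is also closely related to the weighted ensemble method \cite{huber}, for which Aristoff \cite{aristoff} proved an ergodic theorem for uniformly ergodic chains without absorption. We know of no earlier time-uniform bound at or near the Monte Carlo rate that is free of stability assumptions.

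\subsection{Motivating example: pure death process}

Let $X$ move from $i$ to $i-1$ at rate $\delta_i\in(0,1]$, starting from $L$. If the smallest rate is attained more than once, the conditioned law approaches the LCD only at speed $1/t$, so there is no exponential forgetting. The convergence theorem of \cite{gjrs} treats $L=2$ with $\delta_2<\delta_1$.

Take each state as a region, with $n$ particles in each. Theorem~\ref{thm:main} shows that the absorption rate of the weighted particles estimates $\min_i\delta_i$ with mean error at most
\[
C\Big(\frac{\sqrt{\log n}+\log L}{\sqrt n}+\frac Ln\Big)
\]
at every time after the burn-in. Here $C$ is a universal constant, so ties and near ties between the rates do no harm.

Some condition on the regions is needed. One example in \cite{gjrs} has rates proportional to $(3,2,3,1,3)$ and regions $\{1,2\}$ and $\{3,4,5\}$. Sooner or later every particle of the second region is at state $3$, and state $4$ is then lost for good, although the LCD gives it mass $2/9$. The cause is that one region contains states whose survival probabilities have different orders of magnitude. Our assumption will exclude this.

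Section~\ref{sec:regional} states and proves the main theorem. Section~\ref{sec:decay} applies it to the decay parameter and the LCD. Section~\ref{sec:high} treats high energy QSDs.

\section{Regional resampling}\label{sec:regional}

\subsection{Idea and algorithm}

In this section we assume that $q(x)\le1$ for all $x$. Any other finite bound $\bar q$ is covered by rescaling time, which multiplies the error in Theorem~\ref{thm:main} by $\bar q$ and divides the burn-in by $\bar q$. The matrix $A=Q+I$ is non-negative and substochastic, and $P_t=e^{-t}e^{tA}$.

Partition $S$ into regions $S_1,\dots,S_L$, which may be infinite. Write $l\to l'$ if $q(x,y)>0$ for some $x\in S_l$ and $y\in S_{l'}$. Fix a starting state $o$, and discard any region that cannot be reached along arrows from the region of $o$.

\begin{assum}\label{ass:H}
There is $H\ge1$ such that $h_t(y)\le Hh_t(x)$ for all $t\ge0$, whenever $x$ and $y$ lie in the same region or $q(x,y)>0$.
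\end{assum}

Since $h_t$ is non-increasing in $t$, we have $Qh_t\le0$, and hence $q(x,y)h_t(y)\le q(x)h_t(x)$. The assumption therefore holds in each of the following cases.
\begin{itemize}
\item The regions are single states. One can take $H=\max\{q(x)/q(x,y):q(x,y)>0\}$.
\item $S$ is finite and each region lies inside a communicating class.
\end{itemize}
It is a regional analogue of the survival condition (A2) of Champagnat and Villemonais \cite{cv}. Nothing like their mixing condition (A1) is imposed.

We resample each time a particle leaves its region. Fix quotas $N_1,\dots,N_L$ and let $n=\min_lN_l\ge2$.

\begin{alg}[Regional resampling at exit times]\label{alg:exit}
A region $S_l$ of weight $W_l>0$ holds $N_l$ particles, each of weight $W_l/N_l$. Initially the region of $o$ has weight $1$ and all its particles are at $o$. The other regions have weight $0$ and are empty. Particles move as independent copies of $X$. When one jumps from $S_l$ to a state $y\notin S_l$, put $b=W_l/N_l$ and do the following.
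\begin{enumerate}
\item Replace it by a copy of one of the other $N_l-1$ particles of $S_l$, chosen uniformly. Decrease $W_l$ by $b$.
\item If $y\in S_{l'}$, move each particle of $S_{l'}$ to $y$ independently with probability $b/(W_{l'}+b)$, or create $N_{l'}$ particles at $y$ if $S_{l'}$ is empty. Increase $W_{l'}$ by $b$.
\end{enumerate}
\end{alg}

For single-state regions this is the scheme analysed in Section~4.2 of \cite{gjrs}. For $L=1$ it is the Fleming--Viot system. Let $w_t$ be the weighted empirical measure, let $\eta_t=w_t/w_t(1)$, and let $\cF_t$ be the history of the sampler.

Lemma~\ref{lem:survival} below shows that $\alpha_l=-\lim_t t^{-1}\log h_t(x)$ exists and is the same for all $x\in S_l$. It also shows that the smallest of these values,
\[
\alpha=-\lim_{t\to\infty}t^{-1}\log\PP_o[\tau>t],
\]
belongs to the starting state. Let $d\le L$ be the number of distinct values among the $\alpha_l$. For an irreducible process $d=1$.

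\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, under Assumption~\ref{ass:H}, for every bounded $f$ and every $t\ge nL\log(nL)$,
\begin{equation}\label{eq:main}
\EE\big|\eta_t(Qf)+\alpha\,\eta_t(f)\big|\le e_n\|f\|,\qquad
e_n=C\Big(H^{3/2}\,\frac{\sqrt{\log n}+\log L}{\sqrt n}+H^3\,\frac{d-1}{n}\Big).
\end{equation}
\end{thm}

The power $n^{-1/2}$ cannot be improved. For $L=1$ and a two-state chain without absorption the particles are independent, and the left side has this order.

The idea of the proof is as follows. At time $t-T$ the particles provide a forecast of $w_{t+v}(F)$, for a positive test function $F$. Without forgetting, forecasts made at different times can differ enormously. We compare only their logarithmic slopes in $v$. A one-sided bound on the second derivative shows that doubling $T$ changes the slope by about $n^{-1/2}$, however large $T$ is. For large $T$ the slope is close to $-\alpha$, and for $T=0$ it equals $\eta_t(QF)/\eta_t(F)$. Only logarithmically many doublings lie in between.

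\subsection{Proof of convergence}

Throughout this subsection $C$ denotes a universal constant, and
\[
\eps^2=240H^3/n,\qquad m=L\log(nL),\qquad \lambda=1-\alpha .
\]
We may assume that $\eps\le1/8$, since the left side of \eqref{eq:main} never exceeds $2\|f\|$. Then $H\le n$ and $\eps^{-2}\le n$. The theorem follows from five lemmas. The first two concern $X$ alone.

\begin{lem}\label{lem:survival}
There are numbers $\alpha_l\in[0,1]$, with $\alpha_l\le\alpha_{l'}$ whenever $l\to l'$, such that
\[
H^{-2L}\le e^{\alpha_lt}h_t(x)\le H^L(1+t)^L,\qquad x\in S_l,\ t\ge0 .
\]
\end{lem}

\begin{proof}
Let $S^l$ be the union of $S_l$ and the regions reachable from it, and put $\bar h(t)=\sup_{S^l}h_t$. The process leaves $S^l$ only by absorption, so $\bar h$ is submultiplicative. Thus $\alpha_l=-\lim t^{-1}\log\bar h(t)$ exists and $\bar h(t)\ge e^{-\alpha_lt}$. The bounds $e^{-t}\le h_t\le1$ give $\alpha_l\in[0,1]$, and the monotonicity along arrows is clear. Each region of $S^l$ is reached by at most $L-1$ arrows, so $\bar h(t)\le H^{2L}h_t(x)$ for $x\in S_l$. This proves the lower bound.

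For $x\in S_l$, the Markov property and Assumption~\ref{ass:H} give
$\sup_{S_l}h_{t+r}\ge H^{-1}P_t(x,S_l)\sup_{S_l}h_r$. Iterating and comparing exponential rates yields
\begin{equation}\label{eq:return}
P_t(x,S_l)\le He^{-\alpha_lt},\qquad x\in S_l .
\end{equation}
Let $b_j(t)$ be $e^{\alpha_lt}$ times the supremum, over starting points in $S^l$, of the probability of surviving to time $t$ while visiting at most $j$ regions. Such a path either ends in its first region, or makes a last jump out of that region and afterwards visits at most $j-1$ regions. By \eqref{eq:return}, applied to the first region,
\[
b_j(t)\le H+H\int_0^tb_{j-1}(r)\,dr,\qquad b_0=0 .
\]
Induction gives $b_L(t)\le H(1+Ht)^{L-1}$, which proves the upper bound.
\end{proof}

For the rest of the proof, fix a function $F$ with $1\le F\le2$. Then $AF\le2F$, and so
\begin{equation}\label{eq:AF}
A^{k+1}F\le2A^kF,\qquad AP_rF\le2P_rF .
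\end{equation}
For a finite non-zero measure $\mu$ and $r>0$, define
\begin{equation}\label{eq:pi}
Z_\mu(r)=\mu(e^{rA}F),\qquad \pi_{\mu,r}(k)=\frac{r^k\mu(A^kF)}{k!\,Z_\mu(r)},\quad k\ge0 .
\end{equation}
The next lemma is an elementary inequality of Li--Yau type \cite{liyau}. It takes the place of a stability assumption.

\begin{lem}\label{lem:convex}
The function $Y=(\log Z_\mu)'$ takes values in $[0,2]$, and $Y(r)\le Y(r')+2(r'-r)/r'$ for $0<r\le r'$.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:AF}. The mean of $\pi_{\mu,r}$ is $rY(r)$, and its derivative with respect to $\log r$ is the variance of $\pi_{\mu,r}$. Hence $rY(r)\le r'Y(r')$, and $Y(r)-Y(r')\le Y(r)(1-r/r')$.
\end{proof}

We turn to the sampler. An \emph{event} is a jump of one particle together with any resampling that it triggers. Write $\Delta w$ for the resulting change in $w$. Write $\sum^*$ for the sum over possible events weighted by their rates, including the expectation over the resampling. Put $K=2H$. Call a bounded positive function $g$ \emph{regular} if $g(y)\le Kg(x)$ for all the pairs $x,y$ in Assumption~\ref{ass:H}. Since $h_r\le P_rF\le2h_r$, every $P_rF$ is regular.

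\begin{lem}\label{lem:var}
Let $g$ be regular, and let $\varphi$ and $\theta=\varphi^2/g$ be bounded. In every configuration,
\[
{\textstyle\sum^*}\Delta w(\varphi)=w(Q\varphi),\qquad
{\textstyle\sum^*}\big(\Delta w(\varphi)\big)^2\le\frac{20H^2}{n}\,w(g)\,\big(w(\theta)+w(A\theta)\big).
\]
Moreover, no event reduces $w(g)$ by more than a factor $4H$.
\end{lem}

\begin{proof}
Set all functions equal to zero at the absorbing state. If a particle of weight $b$ jumps from $x\in S_l$ to $y$, then
\[
\Delta w(\varphi)=b\big(\varphi(y)-\varphi(x)\big)+\zeta_1+\zeta_2,
\]
where $\zeta_i$ comes from step $i$ of Algorithm~\ref{alg:exit} and is zero if that step is not performed. The term $\zeta_1$ is $b(N_l-1)/N_l$ times the difference between $\varphi$ at the copied particle and its average over the $N_l-1$ candidates. If $\xi_j$ are the particles of $S_{l'}$ and $I_j$ indicates that $\xi_j$ is moved, then
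\[
\zeta_2=\frac{W_{l'}+b}{N_{l'}}\sum_j(I_j-\EE I_j)\big(\varphi(y)-\varphi(\xi_j)\big).
\]
These terms are independent and centred, which proves the first identity. They satisfy
\[
\EE\zeta_1^2\le\frac b{N_l}w(\varphi^2\ind_{S_l}),\qquad
\EE\zeta_2^2\le\frac{2b}{n}\Big(W_{l'}\varphi(y)^2+w(\varphi^2\ind_{S_{l'}})\Big).
\]
We now write $\varphi^2=g\theta$, and use $W_lg(z)\le Kw(g)$ for $z\in S_l$ to bound three contributions.

\emph{The jump.} Both $bg(x)$ and $bg(y)$ are at most $K^2w(g)/n$. Hence $b^2(\varphi(y)-\varphi(x))^2\le2K^2n^{-1}w(g)\,b\,(\theta(x)+\theta(y))$. Summed over events this is at most $2K^2n^{-1}w(g)(w(\theta)+w(A\theta))$.

\emph{Step 1.} Exits from $S_l$ occur at rate at most $N_l$. The contribution is therefore at most $Kn^{-1}w(g)w(\theta)$.

\emph{Step 2.} We have $\EE\zeta_2^2\le2Kn^{-1}b\,(w(g)\theta(y)+g(y)w(\theta))$. Summed over events, $b\theta(y)$ gives at most $w(A\theta)$ and $bg(y)$ gives at most $Kw(g)$. The contribution is at most $2K^2n^{-1}w(g)(w(\theta)+w(A\theta))$.

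Adding these proves the inequality, since $5K^2=20H^2$. Finally, each region keeps at least half its weight in any event, and $g$ varies by at most a factor $K$ within it.
\end{proof}

It follows that $w_v(\varphi_v)-\int_0^vw_s(Q\varphi_s+\partial_s\varphi_s)\,ds$ is a martingale for any family $\varphi_v$ that is continuously differentiable in the supremum norm. If $M$ is a vector of martingales of the form $w_v(P_{t'-v}\varphi)$ and $\Phi$ is smooth, then $\Phi(M)$ has drift
\begin{equation}\label{eq:ito}
{\textstyle\sum^*}\big(\Phi(M+\Delta M)-\Phi(M)-\nabla\Phi(M)\cdot\Delta M\big).
\end{equation}
All the variables below are integrable, because events occur at a bounded rate, each at most halves the total weight, and $h_r\ge e^{-r}$.

Apply \eqref{eq:ito} to $1/M_v$, where $M_v=w_v(P_{t'-v}F)$. By Lemma~\ref{lem:var} with $\varphi=g=P_{t'-v}F$, and by \eqref{eq:AF}, the drift is
\[
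{\textstyle\sum^*}\frac{(\Delta M)^2}{M^2(M+\Delta M)}\le\frac{4H\cdot60H^2}{nM}=\frac{\eps^2}{M}.
\]
Therefore, for $s\le v\le t'$,
\begin{equation}\label{eq:forecast}
\EE[M_s/M_v\mid\cF_s]\le e^{\eps^2(v-s)},\qquad
\EE\big|\log(M_v/M_s)\big|\le\log2+\eps^2(v-s).
\end{equation}
The second bound follows from the first, Jensen's inequality and $e^{|\log z|}\le z+1/z$. These bounds are analogues of the linear-in-time variance bound of \cite{cdg}.

The next lemma shows that the slowly decaying regions never lose too much weight relative to the others.

\begin{lem}\label{lem:keep}
For all $s,R\ge0$,
\[
\EE[-\log\eta_s(h_R)]\le\big(\alpha+3(d-1)\eps^2\big)R+Cm .
\]
\end{lem}

\begin{proof}
Let $a$ be the smallest of the $\alpha_l$ for which $(a,a+3\eps^2]$ contains no $\alpha_{l'}$. Then $a\le\alpha+3(d-1)\eps^2$. Let $U$ be the union of the regions with $\alpha_l\le a$. It contains $o$ and cannot be entered from $S\setminus U$, so $w_v(U)$ is positive and non-increasing in $v$. Put $a'=a+2\eps^2$ and, for $v\le s$,
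\[
I_v=\sup_{v'\le v}e^{-a'(s-v')}w_{v'}(U),\qquad G_v=w_v(\ind_{S\setminus U}\,h_{s-v}).
\]
The process $I$ is adapted, positive, continuous and non-decreasing. We have $G_0=0$, and the drift of $G$ comes only from jumps out of $U$. With $r=s-v$, Lemma~\ref{lem:survival} bounds this drift by
\[
w_v(U)\,H^L(1+r)^Le^{-(a+3\eps^2)r}\le I_v\,H^L(1+r)^Le^{-\eps^2r}.
\]
Since $d(G/I)\le dG/I$ and $w_s(U)\le I_s$, we obtain
\begin{equation}\label{eq:keep1}
\EE\big[w_s(1)/I_s\big]\le1+H^L\int_0^\infty(1+r)^Le^{-\eps^2r}\,dr\le1+eH^LL!\,\eps^{-2L-2}\le e^{Cm}.
\end{equation}
For an integer $k\le s$, the first bound in \eqref{eq:forecast} with $F=1$ and Lemma~\ref{lem:survival} give
\[
\EE\Big[\frac{w_k(U)}{w_s(h_R)}\Big]\le e^{\eps^2(s-k)}\,\EE\Big[\frac{w_k(U)}{w_k(h_{R+s-k})}\Big]\le H^{2L}e^{aR}e^{(a+\eps^2)(s-k)}.
\]
By monotonicity, $I_s\le e^{a'}\sum_{0\le k\le s}e^{-a'(s-k)}w_k(U)$. Hence
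\begin{equation}\label{eq:keep2}
\EE\big[I_s/w_s(h_R)\big]\le C\eps^{-2}H^{2L}e^{aR}\le e^{aR+Cm}.
\end{equation}
Apply Jensen's inequality to the logarithms in \eqref{eq:keep1} and \eqref{eq:keep2}, and add.
\end{proof}

The last lemma controls the final $\eps^{-2}$ units of time before $t$.

\begin{lem}\label{lem:last}
Let $T=\eps^{-2}$ and $s=t-T\ge0$. Put $\pi=\pi_{w_s,T}$ and $V=\sum_k\pi(k)(k/T-\lambda)^2$. Then
\[
\EE\big[\,|\eta_t(QF+\alpha F)|\ \big|\ \cF_s\big]\le C\big(\sqrt V+\eps\sqrt{\log n}\big).
\]
\end{lem}

\begin{proof}
For $v\in[s,t]$ write $r=t-v$, $g_r=P_rF$ and $\varphi_r=(A-\lambda)g_r=P_r(Q+\alpha)F$. Both $M_v=w_v(g_r)$ and $M'_v=w_v(\varphi_r)$ are martingales. We study $\Xi=(M')^2/M$.

Suppose that $\Theta$ is a bounded function with $\varphi_r^2/g_r\le\Theta$ and $A\Theta\le2\Theta$. Put $c=M'/M$. The Cauchy--Schwarz inequality gives $c^2M=\Xi\le w(\Theta)$. We also have $(\varphi_r-cg_r)^2/g_r\le2\Theta+2c^2g_r$. By \eqref{eq:ito}, Lemma~\ref{lem:var} and \eqref{eq:AF}, the drift of $\Xi$ is
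\begin{equation}\label{eq:drift}
{\textstyle\sum^*}\frac{(\Delta M'-c\,\Delta M)^2}{M+\Delta M}\le\frac{80H^3}{n}\big(6w(\Theta)+6c^2M\big)\le4\eps^2w(\Theta).
\end{equation}

For $r\le1$ we take $\Theta=4g_r$, which is allowed because $|\varphi_r|\le2g_r$. For $r>1$ we take
\[
\Theta_r=e^{-r}\sum_k\frac{r^k}{k!}\Big(\frac kr-\lambda\Big)^2A^kF .
\]
Replacing the square by the first or the zeroth power gives $\varphi_r$ or $g_r$. So $\varphi_r^2/g_r\le\Theta_r$ by Cauchy--Schwarz, while $A\Theta_r\le2\Theta_r$ by \eqref{eq:AF}. Let $B_k$ be binomial with parameters $k$ and $r/T$. Multiplying the two power series gives
\[
\EE[w_v(\Theta_r)\mid\cF_s]=w_s(P_{T-r}\Theta_r)=M_s\sum_k\pi(k)\,\EE\Big(\frac{B_k}{r}-\lambda\Big)^2\le M_s\Big(V+\frac2r\Big).
\]
The last step holds because $B_k/r$ has mean $k/T$ and variance at most $k/(Tr)$, and $\pi$ has mean at most $2T$. In the same way, $\Xi_s\le w_s(\Theta_T)=M_sV$. Integrating \eqref{eq:drift} now gives
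\[
\EE[\Xi_t\mid\cF_s]\le M_s\big(V+4\eps^2(4+TV+2\log T)\big)\le M_s\big(5V+C\eps^2\log n\big).
\]
Finally, $|\eta_t(QF+\alpha F)|\le2|M'_t|/M_t=2(\Xi_t/M_s)^{1/2}(M_s/M_t)^{1/2}$. The result follows from Cauchy--Schwarz and \eqref{eq:forecast}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Any $f$ with $\|f\|\le1$ equals $2F-3$ for some $F$ with $1\le F\le2$, and the constant function $1$ is itself such an $F$. It is therefore enough to treat $f=F$.

Let $J=\lceil\log_2m\rceil$. For $0\le j\le J$ put $T_j=2^j\eps^{-2}$ and $\ell_j=\eps T_j$. Note that $T_J\le mn\le t$. For $v>-T_j$ define
\[
\psi_j(v)=v+\log w_{t-T_j}(P_{T_j+v}F)=\log Z_{w_{t-T_j}}(T_j+v)-T_j .
\]
Since $4\ell_j\le T_j/2$, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:semi}
\psi_j'(v)\le\psi_j'(v')+32\eps,\qquad-4\ell_j\le v\le v'\le4\ell_j .
\end{equation}
Let $D_j^+$ and $D_j^-$ be the average slopes of $\psi_j$ over $[\ell_j,2\ell_j]$ and $[-2\ell_j,-\ell_j]$. Set
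\[
E_j=(D_j^+-\lambda)^++(\lambda-D_j^-)^+ .
\]

\emph{Step 1: the largest scale.} Let $s=t-T_J$ and
\[
\Lambda(r)=\log\sum_l\eta_s(S_l)\,e^{-(\alpha_l-\alpha)r}.
\]
By Lemma~\ref{lem:survival}, both $\log\eta_s(P_rF)$ and $\log\eta_s(h_r)$ are within $Cm$ of $\Lambda(r)-\alpha r$ for $r\le2T_J$. The function $\Lambda$ is convex and non-increasing, with $\Lambda(0)=0$. So, with $R=T_J/2$, its slopes on $[R,\infty)$ lie between $\Lambda(R)/R$ and $0$. It follows that
\[
|D_J^\pm-\lambda|\le-\frac{\Lambda(R)}{R}+\frac{Cm}{\ell_J}\le\frac{-\log\eta_s(h_R)}{R}-\alpha+\frac{C'm}{\ell_J},
\]
with $C'$ universal. Since $\ell_J\ge m/\eps$, Lemma~\ref{lem:keep} yields $\EE E_J\le C\eps+6(d-1)\eps^2$.

\emph{Step 2: from one scale to the next.} Let $j<J$. For $|v|\le4\ell_j$, the difference $\psi_j(v)-\psi_{j+1}(v)$ is the log ratio of two forecasts of $w_{t+v}(F)$ made $T_j$ apart. By \eqref{eq:forecast} its mean absolute value is at most $2\eps^2T_j$. Hence the average slopes of $\psi_j$ and $\psi_{j+1}$ over $[2\ell_j,4\ell_j]=[\ell_{j+1},2\ell_{j+1}]$ differ in $L^1$ by at most $4\eps^2T_j/(2\ell_j)=2\eps$.

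By \eqref{eq:semi}, $D_j^+$ exceeds the average slope of $\psi_j$ over this interval by at most $32\eps$. Similarly, $D_j^-$ falls below the average slope of $\psi_j$ over $[-4\ell_j,-2\ell_j]$ by at most $32\eps$, and the same $L^1$ comparison holds there. Thus $\EE E_j\le\EE E_{j+1}+68\eps$, and
\begin{equation}\label{eq:E0}
\EE E_0\le C(J+1)\eps+6(d-1)\eps^2 .
\end{equation}

\emph{Step 3: the smallest scale.} Write $T=T_0$, $\ell=\ell_0=1/\eps$ and $E=E_0+32\eps$. Let $\pi$ and $V$ be as in Lemma~\ref{lem:last}. By \eqref{eq:semi}, $|\psi_0'(v)-\lambda|\le E$ for $|v|\le\ell$. So \eqref{eq:pi} gives
\[
\sum_k\pi(k)(1\pm\eps)^k=e^{\psi_0(\pm\ell)-\psi_0(0)}\le e^{\pm\lambda\ell+E\ell}.
\]
The numbers $\vartheta_\pm=\log(1\pm\eps)$ satisfy $|\vartheta_\pm\mp\eps|\le\eps^2$ and $|\vartheta_\pm|\ge\eps/2$. Hence $\sum_k\pi(k)e^{\vartheta_\pm(k-\lambda T)}\le e^{1+E\ell}$, and Markov's inequality gives
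\[
\pi\{k:|k/T-\lambda|\ge z\}\le2\exp(1+E\ell-z\ell/2).
\]
Integrating this tail shows that $\sqrt V\le C(E+\eps)$. Lemma~\ref{lem:last} and \eqref{eq:E0} now give
\[
\EE|\eta_t(QF+\alpha F)|\le C\big(\eps(J+\sqrt{\log n})+(d-1)\eps^2\big).
\]
Since $J\le C(\log L+\sqrt{\log n})$, this is \eqref{eq:main}.
\end{proof}

\section{Estimating the decay parameter and the LCD}\label{sec:decay}

Theorem~\ref{thm:main} bounds the residual in the equation $\bu Q=-\alpha\bu$. This immediately controls the estimator $\widehat\alpha_t=\sum_x\eta_t(x)q(x,0)$ proposed in \cite{gjrs}. Passing from the residual to the distribution is a deterministic question about a linear equation.

\begin{cor}\label{cor:forward}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold for all $t\ge nL\log(nL)$.
\begin{enumerate}
\item $\EE|\widehat\alpha_t-\alpha|\le e_n$.
\item Suppose that $S$ is finite and each region lies inside a communicating class. Then
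\[
\EE\min_{\bu\in\cQ_\alpha}\|\eta_t-\bu\|_1\le C_Q\sqrt{\log n/n},
\]
where $C_Q$ does not depend on $n$ or $t$. If $\cQ_\alpha$ has just one element, it is the LCD from $o$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part take $f=1$. For the second, $\cQ_\alpha=\{\mu\ge0:\mu(1)=1,\ \mu(Q+\alpha)=0\}$ is a polyhedron, and it is non-empty by the Perron--Frobenius theorem. Hoffman's bound \cite{hoffman} states that the distance to a non-empty polyhedron is at most a constant times the violation of its constraints. Here the violation is $\|\eta_t(Q+\alpha)\|_1$, whose mean is at most $|S|e_n$. Finally, $-\alpha$ is the only eigenvalue of $Q$ with largest real part. The Jordan form then shows that the LCD from $o$ exists and belongs to $\cQ_\alpha$.
\end{proof}

Thus one region per class is enough, whether or not the classes have equal decay rates. In the examples below, constants may depend on the parameters of the model, and $N$ is the total number of particles.

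\subsection{Example: M/M/1 queue}

Let $X$ step up at rate $\beta$ and down at rate $\gamma>\beta$, with $\beta+\gamma=1$. Put $z=\sqrt{\beta/\gamma}$. The minimal QSD is $\bu(j)=(1-z)^2jz^{j-1}$, and it is the LCD from any single state. Convergence to it is only polynomial. For the Fleming--Viot system, the cut-off calculation of Brunet and Derrida \cite{bd} predicts an error of order $(\log N)^{-2}$ in the absorption rate.

\begin{prop}
Let $L=\lceil n^{1/4}\rceil$. Run Algorithm~\ref{alg:exit} on $\{1,\dots,L\}$ with single-state regions and $N_l=n$, treating a jump to $L+1$ as absorption. Then
\[
\sup_{t\ge N\log N}\EE|\eta_t(f)-\bu(f)|\le C\|f\|\,N^{-2/5}\log N .
\]
\end{prop}

\begin{proof}
Here $H=1/\beta$ and $d=1$. Put $\omega=\pi/(L+1)$ and $c(j)=z^{j-1}\sin(j\omega)/\sin\omega$. The truncated generator $Q_L$ has a QSD $\bu_L$ proportional to $c$, with parameter $\alpha^{(L)}=1-2\sqrt{\beta\gamma}\cos\omega$. For $j\le L$ we have $c(j)>0$ and $0\le jz^{j-1}-c(j)\le j^3\omega^2z^{j-1}$. Hence $\|\bu_L-\bu\|_1\le CL^{-2}$.

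Let $\rho=\eta_t(Q_L+\alpha^{(L)})$. Solving this three-term recursion upwards from state $1$ gives
\[
\eta_t(j)=\eta_t(1)c(j)+\gamma^{-1}\sum_{i<j}\rho(i)c(j-i).
\]
So if $\bu_L(f)=0$, then $\eta_t(f)=\rho(g)$ with $g(i)=\gamma^{-1}\sum_{i<j\le L}c(j-i)f(j)$. We have $\|g\|\le\gamma^{-1}(1-z)^{-2}\|f\|$, whatever the value of $L$. After centring $f$, Theorem~\ref{thm:main} bounds the total error by $C\|f\|(n^{-1/2}\log n+L^{-2})$. It remains to note that $N=nL$ has order $n^{5/4}$.
\end{proof}

\subsection{Example: Transient immunity process}

This process moves from $(i,r)$ to $(i+1,r)$, $(i-1,r+1)$ and $(i,r-1)$ at rates $\beta i$, $\gamma i$ and $\delta r$, where $\beta<\gamma$. It is absorbed at $(0,0)$. From $o=(1,0)$ its decay rate is $\alpha=\min(\delta,\gamma-\beta)$. The simulations in \cite{gjrs} lose accuracy near the critical value $\delta=\gamma-\beta$. The following bound includes that value.

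\begin{prop}
Run Algorithm~\ref{alg:exit} on $\{0<i+r\le k\}$ with single-state regions and $N_l=n$, treating exit from this set as absorption. If $k=\lceil C_0\log n\rceil$ with $C_0$ large enough, then for all large $n$,
\[
\sup_{t\ge N\log N}\EE|\widehat\alpha_t-\alpha|\le CN^{-1/2}(\log N)^4 .
\]
\end{prop}

\begin{proof}
The decay rate $\alpha^{(k)}$ of the truncated process satisfies $\alpha\le\alpha^{(k)}\le\delta$. Transform $X$ by the eigenfunction $(i,r)\mapsto i$, whose eigenvalue is $-(\gamma-\beta)$. The result is an irreducible chain on $\{i\ge1\}$ with rates $\beta(i+1)$, $\gamma(i-1)$ and $\delta r$. Choose $c_1>0$ with $\gamma(1-c_1)>\beta$. For small $c_2>0$, the function $V=e^{c_2(i+c_1r)}$ satisfies $\widetilde QV\le C-V$ for the transformed generator $\widetilde Q$.

The transformed chain is therefore positive recurrent, and it leaves $\{i+r\le k\}$ by time $t$ with probability at most $C(1+t)e^{-ck}$, where $c=c_1c_2$. Take $t=e^{ck/2}$ with $k$ large. The truncated process is then at $o$ at time $t$ with probability at least $C^{-1}e^{-(\gamma-\beta)t}$. By supermultiplicativity this probability is at most $e^{-\alpha^{(k)}t}$. Hence $\alpha^{(k)}-\alpha\le Ce^{-ck/2}$.

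Now apply Corollary~\ref{cor:forward} after rescaling time, with $\bar q\le Ck$, $H\le Ck$ and $d\le L\le Ck^2$. The error is at most $Cn^{-1/2}(\log n)^3$, and $N\le Cn(\log n)^2$.
\end{proof}

\section{High energy QSDs}\label{sec:high}

\subsection{Idea and algorithm}

A high energy QSD is sustained by mass arriving from far away, which a finite population eventually exhausts. We can supply this mass by making the state space reducible on purpose. Add one state, which is left at rate $a$ and feeds a distant \emph{source} $x$. If $X$ itself decays faster than $a$, the new state becomes the bottleneck and imposes its rate on the whole process. The resulting profile on $S$ is
\[
\kappa_x=\frac1{g_a(x)}\int_0^\infty e^{at}P_t(x,\cdot)\,dt,\qquad g_a(x)=\int_0^\infty e^{at}h_t(x)\,dt .
\]
The weight near the source is tiny, and regional resampling keeps it represented.

In this section the jump rates may be unbounded. For infinite $S$, write $x\to\infty$ to mean that $x$ leaves every finite set. We use the remoteness condition of Ferrari, Kesten, Mart\'inez and Picco \cite{fkmp}:
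\begin{equation}\label{eq:remote}
\lim_{x\to\infty}h_t(x)=1\quad\text{for every }t .
\end{equation}
For irreducible chains the next proposition is essentially the Martin boundary representation of Ben-Ari and Jiang \cite{bj}, and its tightness argument goes back to \cite{fkmp}. We include a short proof, which does not need irreducibility.

\begin{prop}\label{prop:martin}
Let $S$ be infinite, let \eqref{eq:remote} hold, and let $a>0$ be such that $g_a$ is finite. Then $\{\kappa_x:x\in S\}$ is relatively compact in total variation, and all its limit points as $x\to\infty$ lie in $\cQ_a$. Every element of $\cQ_a$ is a mixture of these limit points, and every extreme point of $\cQ_a$ is one of them.
\end{prop}

\begin{proof}
We have $e^{at}\kappa_xP_t=\kappa_x-g_a(x)^{-1}\int_0^te^{av}P_v(x,\cdot)\,dv$. Hence
\[
\kappa_x(h_t)\le e^{-at},\qquad\|\kappa_xP_t-e^{-at}\kappa_x\|_1\le1/(ag_a(x)).
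\]
The set $\{h_t\le1/2\}$ is finite, and its complement has $\kappa_x$-mass at most $2e^{-at}$. This proves tightness, and the same bound shows that $\cQ_a$ is compact. By Fatou's lemma $g_a(x)\to\infty$, so the limit points lie in $\cQ_a$.

Put $\Pi=a\int_0^\infty P_t\,dt$, so that $\sum_{k\ge1}\Pi^k(x,\cdot)=ag_a(x)\kappa_x$. Choose a strictly positive measure $\nu$ for which $p=\nu\sum_{k\ge0}\Pi^k$ has finite mass. Given $\bu\in\cQ_a$, we have $\bu\Pi=\bu$. So $\mu_j=\min(\bu,jp)$ satisfies $\nu_j:=\mu_j-\mu_j\Pi\ge0$. Since $\mu_j\Pi^k\le jp\Pi^k\to0$ as $k\to\infty$, telescoping gives
\[
\mu_j\Pi=\sum_xa\,\nu_j(x)g_a(x)\,\kappa_x .
\]
As $j\to\infty$, both $\mu_j$ and $\mu_j\Pi$ increase to $\bu$. Thus each coefficient on the right tends to $0$, while their sum tends to $1$. By compactness, $\bu$ is the barycentre of a probability measure on the limit points. If $\bu$ is extreme, that measure is a point mass.
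\end{proof}

It remains to sample $\kappa_x$ efficiently. Choose disjoint regions $S_1,\dots,S_L$ whose union $S_*$ contains $x$. The source refills regions that become empty, so we can resample at fixed times, as in Section~4.1 of \cite{gjrs}.

\begin{alg}[Regional resampling with a source]\label{alg:source}
Start with no particles, and repeat the following steps.
\begin{enumerate}
\item Run each particle independently for one unit of time, and multiply its weight by $e^a$.
\item Add $n$ independent particles. Each starts at $x$, runs for its own uniform time $U\in[0,1]$, and has weight $e^{aU}/n$.
\item Discard the particles outside $S_*$.
\item In each occupied region, draw $n$ particles independently in proportion to the weights. Share the weight of the region equally among them.
\end{enumerate}
\end{alg}

At most $N=n(L+1)$ particles are present at once. Let $w_k$ be the weighted empirical measure after $k$ rounds. Let $\eta_k=w_k/w_k(1)$, or the point mass at $x$ if $w_k=0$.

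\begin{assum}\label{ass:H2}
There is $H\ge1$ such that, for all integers $r\ge0$, we have $h_r(y)\le Hh_r(z)$ for $y,z$ in the same region, and $P_v(\ind_{S_*}h_r^2)\le Hh_{r+1}^2$ on $S_*$ for $0\le v\le1$.
\end{assum}

This always holds for finitely many single-state regions. Indeed $P_1(z,y)h_r(y)\le h_{r+1}(z)$, and $P_v(z,y)>0$ implies $P_1(z,y)>0$.

\begin{thm}\label{thm:high}
Let Assumption~\ref{ass:H2} hold, and let $0<a<b$ with $g_b(x)<\infty$. Let $\sigma$ be the hitting time of $S\setminus S_*$, and put
\[
R=1+\frac{1+\log(g_b(x)/g_a(x))}{b-a},\qquad
\Delta_k=\frac1{g_a(x)}\int_0^\infty e^{at}\,\PP_x[\min(k,\sigma)\le t<\tau]\,dt .
\]
Then, with $C$ a universal constant, for all $k\ge1$ and all bounded $f$,
\[
\EE|\eta_k(f)-\kappa_x(f)|\le\Big(Ce^aH\sqrt{R/n}+2\Delta_k\Big)\|f\| .
\]
\end{thm}

By dominated convergence, $\Delta_k\to0$ as $k\to\infty$ and $S_*\uparrow S$. Combining the theorem with Proposition~\ref{prop:martin}, and taking finitely many single-state regions, gives the following answer to the question in \cite{gjrs}.

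\begin{cor}\label{cor:high}
Let $S$ be infinite, let \eqref{eq:remote} hold, and let $g_b$ be finite for some $b>a>0$. For every extreme point $\bu$ of $\cQ_a$ and every $\epsilon>0$, there are a source, finitely many regions, and integers $n$ and $k_0$ such that
\[
\sup_{k\ge k_0}\EE\|\eta_k-\bu\|_1\le\epsilon .
\]
If $\cQ_a=\{\bu\}$, any sufficiently distant source will do.
\end{cor}

The other elements of $\cQ_a$ are obtained by mixing runs. For an irreducible process, the existence of a QSD with parameter $a'$ makes $g_b$ finite for all $b<a'$. Under \eqref{eq:remote}, the corollary therefore reaches all of its high energy QSDs.

\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $\|f\|\le1$ and $\rho=6e^{2a}H^2/n$. We may assume that $\rho R\le1$, as the bound is otherwise trivial. Put
\[
\varphi_r=e^{ar}h_r,\qquad G_r=\int_r^\infty e^{at}h_t(x)\,dt,\qquad \mathsf T\psi=e^aP_1(\ind_{S_*}\psi).
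\]
Then $G_0=g_a(x)$, $\mathsf T\varphi_r\le\varphi_{r+1}$ and $\varphi_{r+1}(x)\le e^aG_r$. Resampling is unbiased, so
\[
\EE w_k(\psi)=\sum_{j=0}^{k-1}\int_0^1e^{a(j+v)}\,\EE_x\big[\psi(X(j+v));\ X(v),X(v+1),\dots,X(v+j)\in S_*\big]\,dv .
\]
Thus $\EE w_k\le G_0\kappa_x$ as measures, and the missing mass is at most $G_0\Delta_k$. In particular $\EE w_k(\varphi_r)\le G_r$.

Let $|\psi|\le\varphi_r$, and consider the variance added to $w_i(\psi)$ in round $i$. At the start of the round, a particle of weight $c$ at $\xi$ satisfies $c\varphi_{r+1}(\xi)\le Hw_{i-1}(\varphi_{r+1})/n$. So step~1 contributes at most
\[
\sum c^2e^{2a}P_1(\ind_{S_*}\varphi_r^2)(\xi)\le H\sum\big(c\varphi_{r+1}(\xi)\big)^2\le\frac{H^2}{n}w_{i-1}(\varphi_{r+1})^2,
\]
where the sums run over the particles. Step~2 contributes at most $H\varphi_{r+1}(x)^2/n$. Step~4 contributes at most the expectation of
\[
\frac1n\sum_lw_i(S_l)^2\sup_{S_l}\varphi_r^2\le\frac{H^2}{n}w_i(\varphi_r)^2 .
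\]

Fix $k$. For $0\le j\le k$ put
\[
z_j=\EE\big[w_j(\varphi_{k-j})^2\big],\qquad B_j=\frac{H^2}{n}\sum_{i=1}^j\big(2z_i+e^{2a}G_{k-i}^2\big),
\]
so that $z_0=B_0=0$. If $|\psi|\le\varphi_{k-j}$, then $w_j(\psi)-\EE w_j(\psi)$ is the sum over $i\le j$ of the errors made in round $i$ on the function $\mathsf T^{j-i}\psi$. These errors are martingale differences, and $|\mathsf T^{j-i}\psi|\le\varphi_{k-i}$. The bounds above therefore give $\operatorname{Var}w_j(\psi)\le B_j$.

In particular $z_j\le G_{k-j}^2+B_j$, and so $B_j-B_{j-1}\le\frac\rho2(B_j+G_{k-j}^2)$. Since $\rho\le1$, this implies $B_j\le e^\rho B_{j-1}+\rho G_{k-j}^2$. By the definition of $R$,
\[
G_r\le\min\big(G_0,\ e^{-(b-a)r}g_b(x)\big)\le G_0\,e^{1-r/R}.
\]
As $\varphi_0=1$, we conclude that
\[
\operatorname{Var}w_k(f)\le B_k\le\rho\sum_{r\ge0}e^{\rho r}G_r^2\le2e^2\rho R\,G_0^2 .
\]
Hence $\EE|w_k(f)/G_0-\kappa_x(f)|\le C\sqrt{\rho R}+\Delta_k$. Apply this to $f$ and to $1$, and use
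\[
|\eta_k(f)-\kappa_x(f)|\le|w_k(f)/G_0-\kappa_x(f)|+|w_k(1)/G_0-1| . \qedhere
\]
\end{proof}

\subsection{Example: Linear birth-death process}

Let births and deaths occur at rates $\beta y$ and $\gamma y$ in state $y$, where $0<\beta<\gamma$, and put $\alpha=\gamma-\beta$. For each $a\in(0,\alpha]$ there is exactly one QSD $\bu_a$ with parameter $a$. It satisfies $\bu_aQ=-a\bu_a$ and $\gamma\bu_a(1)=a$ \cite{vandoorn}. For $a<\alpha$ its mean is infinite, which is the obstacle identified in \cite{gjrs}. Dyadic regions overcome it at almost no cost in particles.

\begin{cor}
Let $0<a<\alpha$ and $n\ge2$. Let $x=2^{L-1}$ be the smallest power of two that is at least $n^{\alpha/(2a)}$. Run Algorithm~\ref{alg:source} with source $x$ and regions $S_l=\{2^{l-1},\dots,2^l-1\}$, $1\le l\le L$. Then, with $C$ depending only on $\beta$, $\gamma$ and $a$,
\[
\sup_{k\ge C\log N}\EE|\eta_k(f)-\bu_a(f)|\le C\|f\|\,\frac{\log N}{\sqrt N}.
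\]
\end{cor}

\begin{proof}
We have $h_t(y)=1-(1-h_t(1))^y$ and $h_t(1)=\alpha e^{-\alpha t}/(\gamma-\beta e^{-\alpha t})$. So $h_t(y)$ lies within constant factors of $\min(1,ye^{-\alpha t})$. It follows that $h_r(y)\le C(1+y/z)h_{r+1}(z)$ for all $y,z\ge1$. Since $\EE_z[X(v)^2]\le Cz^2$ for $v\le1$, Assumption~\ref{ass:H2} holds with $H$ independent of $L$.

The same estimate shows that $g_c(x)$ has order $x^{c/\alpha}$ for $0<c<\alpha$. With $b=(a+\alpha)/2$ we get $R\le C\log n$. The gambler's ruin formula gives $\PP_x[\sigma<\infty]\le(\beta/\gamma)^x$. Hence, for $k\ge k_0$,
\[
g_a(x)\Delta_k\le e^{-(b-a)k_0}g_b(x)+a^{-1}e^{ak_0}(\beta/\gamma)^x .
\]
Since $x\ge\sqrt n$, a suitable $k_0\le C\log n$ makes $\Delta_k\le C/n$.

It remains to compare $\kappa_x$ with $\bu_a$. By the forward equation, both solve $(\mu Q)(y)=-a\mu(y)$ for $y<x$. They are therefore proportional on $\{1,\dots,x\}$. Moreover
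\[
\gamma\kappa_x(1)=\EE_x[e^{a\tau}]/g_a(x)=a+1/g_a(x)>\gamma\bu_a(1).
\]
So $\kappa_x\ge\bu_a$ on this set, and $\|\kappa_x-\bu_a\|_1\le2\bu_a((x,\infty))$. Next, $\bu_a((x,\infty))\,h_t(x)\le\bu_a(h_t)=e^{-at}$. Taking $t=\alpha^{-1}\log x$ gives $\bu_a((x,\infty))\le Cx^{-a/\alpha}\le Cn^{-1/2}$.

Theorem~\ref{thm:high} now bounds the total error by $C\|f\|\sqrt{\log n/n}$, and $N$ has order $n\log n$.
\end{proof}

\section{Conclusion}

We have shown that regional resampling solves the QSD equation at nearly the Monte Carlo rate, uniformly in time, with no irreducibility or mixing assumption. The proof also suggests how to choose regions: they should group states whose survival probabilities are comparable. With a source added, a fixed number of particles can approximate the high energy QSDs as well.

Some limitations remain. Theorem~\ref{thm:main} needs bounded rates and resampling at every exit, and we have not treated the threshold rule of \cite{gjrs}, which resamples less often. When $\cQ_\alpha$ has several elements, the theorem does not identify the one near which the sampler lies. Our rates count particles and not individual jumps. Finally, we do not know whether the logarithms in \eqref{eq:main} can be removed, or whether unequal quotas would raise the exponent $2/5$ for the M/M/1 queue to $1/2$.

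\end{document}
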